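\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{The green transition of a continuum of firms: Arbitrarily small adjustment costs and dispersed initial propensities rule out stationary fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the exponential replicator dynamics with adjustment costs of Radi and Westerhoff in an industry with a continuum of firms and finitely many technologies. The firms' initial propensities have a density that satisfies a mild integrability condition. Without adjustment costs, this dynamics is known to produce cycles and chaos, even in heterogeneous populations. We prove that with arbitrarily small positive costs, at any intensity of choice and for any bounded sequence of profits, the average firm changes technology only $O(\log T)$ times in $T$ periods. This order is attained. Moreover, in any game with continuous profits, a long-run distribution of the industry's aggregates, if it exists, is concentrated at one equilibrium. In two classes of potential games, the aggregates converge and almost every firm switches finitely often: all such games with two technologies, and those with any number of technologies, linear profits, and continuously distributed costs. At the limit, almost no firm can gain more than its adjustment cost by switching. Convergence can fail without costs, without dispersion, or without a potential.
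\end{abstract}

\section{Introduction}

Climate policy reacts to the industry it regulates. Pressure on brown firms builds when they are numerous and eases when they are few, and firms react to that pressure in turn. Before one can ask which policy delivers a green transition, one has to know whether this feedback comes to rest or produces endless waves of adoption and abandonment.

\citet{RW} study the feedback by adding the cost of changing technology to the exponential replicator dynamics. For two firms and two technologies, they determine which pure states are locally stable and explore the global dynamics numerically. Their policy conclusions compare steady states. For a large industry, the literature gives reason to doubt that a steady state is reached at all. Without adjustment costs, a high intensity of choice makes the dynamics chaotic even with two alternatives and linear payoffs (\cite{Chotibut}), and heterogeneity among agents does not remove the chaos (\cite{BielawskiPNAS}).

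In this paper, we show that adjustment costs, however small, overturn this picture. We let a continuum of firms follow the revision protocol of \citet{RW}, with any finite number of technologies. We assume that the initial propensities to adopt them are dispersed, meaning that they have a density with a mild integrability property. The density may be concentrated in an arbitrarily small ball, and the intensity of choice may be arbitrarily high. The analysis has three parts.

The first part assumes only that profits are bounded, so that they may result from any game and any bounded policy. We prove that the average firm changes technology $O(\log T)$ times in $T$ periods (Theorem \ref{T:log}). We then prove that if time-averaged profits converge, almost every firm uses a single technology in a fraction of periods that tends to one (Theorem \ref{T:avg}). Consequently, in a game with continuous profits, the industry cannot approach a cycle, or any other motion with a nondegenerate long-run distribution.

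The second part considers one green and one brown technology. In every potential game, the industry converges to a state in which almost no firm gains by paying the cost of a switch (Theorem \ref{T:two}). This covers every continuous dependence of a common profit gap on the green share, and hence any combination of green technology progress and state-dependent transition risk.

The third part proves the same conclusion for any number of technologies in potential games with linear profits, provided that adjustment costs are continuously distributed across firms (Theorem \ref{T:many}). The potential need not be concave. Examples show that the logarithmic order is sharp and that costs, dispersion, and the potential are all needed for convergence.

The mechanism differs from the usual damping effect of inertia, which weakens as the intensity of choice grows. Of two firms facing the same profits, the one that leans more toward a technology is more likely to own it already, and so it is charged the adoption cost less often. Adjustment costs therefore magnify differences between firms whenever they are undecided. Each wave of switching multiplies the volume that the industry occupies in the space of log-odds. Since the volume within reach grows only polynomially in time, there is room for only logarithmically many waves.

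Section \ref{S:lit} discusses earlier work and Section \ref{S:model} presents the model. Sections \ref{S:any}, \ref{S:two}, and \ref{S:many} contain the three parts of the analysis. Section \ref{S:sharp} examines the assumptions, and Section \ref{S:conc} closes with open questions. Appendix \ref{AppA} states the general properties of the model, and Appendix \ref{AppB} contains all proofs.

\section{Related literature}\label{S:lit}

\subsection{Endogenous fluctuations and switching costs}

That a high intensity of choice can destabilize an economy is a central theme of nonlinear economic dynamics (\cite{BrockHommes}). The exponential replicator dynamics (\cite{HofbauerWeibull}), also known as multiplicative weights, is a leading example. \citet{Palaiopanos} and \citet{Chotibut} prove that it can be chaotic in congestion games, which are potential games. Chaos persists under a class of adaptive learning rates (\cite{Vlatakis}). Memory loss can replace chaos by a cycle of period two, but it does not restore stability at a high intensity of choice (\cite{BielawskiMemory}). The closest benchmark for us is \citet{BielawskiPNAS}, where a continuum of heterogeneous agents moves chaotically while time averages converge to equilibrium. Our model reduces to such a population when adjustment costs are zero.

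The limits we obtain are inertial Nash equilibria in the sense of \citet{Gentile}. These authors prove convergence of a better-response algorithm when each action's payoff is a nonincreasing Lipschitz function of its own use. They cap the mass of agents that may move in one period, and they show that their algorithm can cycle without the cap. We impose no cap. A gradual sorting of agents into pure strategies is known for stochastic reinforcement learning in market entry games (\cite{DuffyHopkins}, \cite{Perepelitsa}). In our model the propensities evolve deterministically, and sorting is caused by the costs.

\subsection{Methods}

Volume arguments in log-odds coordinates go back to \citet{EshelAkin}. \citet{CheungPiliouras} compare exponential volume growth with polynomial growth of the reachable set, and conclude that multiplicative weights with small steps must leave interior regions in zero-sum games. We borrow this comparison. We apply it to the state space of a single firm, where we show that adjustment costs expand volume regardless of the game and of the step size. A growing log-odds gap between two players is used by \citet{Wang} in symmetric $2\times2$ games without costs.

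The link between time averages of the replicator dynamics and best responses is developed by \citet{GaunersdorferHofbauer} and \citet{HSV}. The former also study cycles that slow down geometrically, as in our Proposition \ref{P:sharp}. The proof of Theorem \ref{T:avg} contains a standard Lyapunov argument for perturbed best responses (\cite{BHS}). The first step in the proof of Theorem \ref{T:many} adapts the argument of \citet{MondererShapley} for fictitious play. These tools concern time averages. Theorem \ref{T:log} is what allows us to pass from averages to actual behavior.

\section{Model setup}\label{S:model}

Firms form a probability space with measure $\mu$ and choose among $m\geq2$ technologies. Each firm has a type $\theta$ in a compact metric space. The type determines continuously an intensity of choice $\beta>0$ and adjustment costs $c=(c_1,\dots,c_m)\in\R_+^m$, where $c_j$ is paid on switching to technology $j$. At date $t$, firms of type $\theta$ face a profit vector $\pi_t(\theta)\in\R^m$, measurable in $\theta$, with $|\pi_{t,j}|\leq M$ for a constant $M$. We write $\|\cdot\|$ for the $\ell^1$ norm and $e_k$ for the $k$th unit vector.

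A firm's state is a strictly positive probability vector $x_t$, its propensities to use each technology. If it uses technology $k$ at date $t$, it next uses $j$ with probability
\begin{equation}\label{protocol}
P_{t,kj}=\frac{x_{t,j}\exp\left(\beta\left(\pi_{t,j}-c_j1_{\{j\neq k\}}\right)\right)}{\sum_{l}x_{t,l}\exp\left(\beta\left(\pi_{t,l}-c_l1_{\{l\neq k\}}\right)\right)}.
\end{equation}
Its state therefore follows
\begin{equation}\label{model}
x_{t+1,j}=\sum_k x_{t,k}P_{t,kj},
\end{equation}
and it changes technology with probability $\sigma_t=\sum_k x_{t,k}(1-P_{t,kk})$.

For $m=2$, we call the technologies $G$ and $B$ and write $\eta_t=x_{t,G}$, $c=(C^G,C^B)$, and $d_t=\pi_{t,G}-\pi_{t,B}$. Model \eqref{model} is then the rule of \citet{RW}:
\[
\eta_{t+1}=\frac{\eta_t^2}{\eta_t+(1-\eta_t)e^{-\beta(d_t+C^B)}}+\frac{\eta_t(1-\eta_t)}{\eta_t+(1-\eta_t)e^{-\beta(d_t-C^G)}}.
\]

Let $u_t=(\log(x_{t,j}/x_{t,m}))_{j<m}\in\R^{m-1}$ be the firm's log-odds. Unless stated otherwise, we assume the following.
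\begin{itemize}
\item[(A1)] \emph{Round trips are costly.} For every type, $c_j+c_k>0$ whenever $j\neq k$.
\item[(A2)] \emph{Initial propensities are dispersed.} Conditional on $\theta$, the vector $u_0$ has a Lebesgue density $f(\cdot\,|\,\theta)$, and $\int\left(\|u_0\|+\log^+f(u_0\,|\,\theta)\right)d\mu<\infty$.
\end{itemize}
For example, all firms may have the same type, with $u_0$ uniform on an arbitrarily small ball.

To close the model, let $H_\theta$ be an $n\times m$ matrix, continuous in $\theta$, and define the aggregates
\[
X_t=\int H_\theta x_t\,d\mu\in\R^n.
\]
They may include sectoral green shares, emissions, or input demands. We speak of a \emph{game} if $\pi_t(\theta)=\Pi(\theta,X_t)$ for a continuous function $\Pi$. Profits are then bounded automatically. The game is a \emph{potential game} (compare \cite{Sandholm}) if
\begin{equation}\label{potential}
\Pi(\theta,X)=b_\theta+H_\theta^{\top}\nabla\Phi(X)
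\end{equation}
for a continuous $b_\theta\in\R^m$ and a continuously differentiable $\Phi:\R^n\to\R$. Adding the same amount to the profits of all technologies does not affect \eqref{protocol}, so \eqref{potential} need only hold up to such a term.

We say that the industry \emph{settles} if $X_t$ converges to some $X^*$ and almost every firm has a technology $k$ such that
\begin{equation}\label{settle}
x_t\to e_k,\qquad \sum_{t=0}^\infty\sigma_t<\infty,\qquad \Pi_k(\theta,X^*)\geq\Pi_j(\theta,X^*)-c_j\quad\text{for all }j\neq k.
\end{equation}
The second condition says that the firm's expected number of switches is finite. The third says that the limit is an inertial Nash equilibrium. In particular, it is a Nash equilibrium up to the size of the adjustment costs.

A further assumption is used only where we say so.
\begin{itemize}
\item[(A3)] \emph{Exact indifference is rare.} For every $X$ and all $j\neq k$, the firms with $\Pi_j(\theta,X)-\Pi_k(\theta,X)=c_j$ have measure zero.
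\end{itemize}
It holds if costs are continuously distributed, by which we mean that each $c_j$ has an atomless distribution conditional on the firm's profit function. This distribution may be arbitrarily narrow.

\section{Dynamics of the model with arbitrary profits}\label{S:any}

The first result requires no relation between profits and the state of the industry.

\begin{theorem}\label{T:log}
Assume (A1) and (A2). There is a constant $K$, depending on the profit sequence only through its bound $M$, such that for all $T\geq2$
\[
\sum_{t<T}\int\sigma_t\,d\mu\leq K\log T\qquad\text{and}\qquad\sum_{t<T}\|X_{t+1}-X_t\|\leq K\log T.
\]
\end{theorem}

A path that approaches a nonconstant periodic path travels a distance proportional to $T$. Theorem \ref{T:log} excludes this, even if the regulator forces the industry with a periodic tax. The theorem also limits stop-and-go policies. Whatever bounded taxes and subsidies are used, $N$ successive swings of size $\delta$ in the green share cannot be completed before a date of order $\exp(N\delta/K)$. Policy reversals thus use up the industry's responsiveness.

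Slow motion alone does not exclude fluctuations with a well-defined long-run distribution. The next result does. Write $\bar\pi_t=\frac1t\sum_{s<t}\pi_s$.

\begin{theorem}\label{T:avg}
Assume (A1), (A2), and bounded profits. For almost every firm the following holds. If $\bar\pi_t$ converges to some $p$, then there is a technology $k$ such that $p_k\geq p_j-c_j$ for all $j\neq k$ and
\[
\frac1T\sum_{t<T}\|x_t-e_k\|\to0.
\]
If these inequalities are strict, then $x_t\to e_k$ exponentially fast and $\sum_t\sigma_t<\infty$.
\end{theorem}

\begin{corollary}\label{C:stat}
Consider any game under (A1) and (A2). Suppose that the empirical distribution of $X_0,\dots,X_{T-1}$ converges weakly as $T\to\infty$. Then the limit is a point mass at the aggregates of an inertial Nash equilibrium. If (A3) also holds, the industry settles.
\end{corollary}

Under (A3), a game therefore has only two kinds of trajectories. Either the industry settles, or it has no long-run statistics at all. Theorem \ref{T:avg} also applies, path by path, to exogenous transition risk. If profits follow a bounded stationary ergodic process, firms eventually behave as if they faced its mean.

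\section{Dynamics of the model with two technologies}\label{S:two}

With two technologies and a potential, no assumption about time averages is needed.

\begin{theorem}\label{T:two}
Assume (A1), (A2), and $m=2$. In every potential game, the industry settles.
\end{theorem}

The theorem allows any finite number of sectors and heterogeneous profits, costs, and intensities of choice. Its simplest application is an industry in which $X=\int\eta\,d\mu$ is the green share and all firms face the same profit gap $D(X)$. Every continuous $D$ gives a potential game, with $\Phi'=D$.

\begin{corollary}\label{C:policy}
Assume (A1) and (A2). Let all firms have the same type and the continuous profit gap $D:[0,1]\to\R$. Then:
\begin{itemize}
\item[(1)] The green share converges to some $X^*$, with $D(X^*)\leq C^G$ if $X^*<1$ and $D(X^*)\geq-C^B$ if $X^*>0$.
\item[(2)] If $D(X)>C^G$ for all $X<1$, then $X^*=1$.
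\item[(3)] If $D(X)<C^G$ for some $X<1$, then $X^*<1$ for some initial distribution satisfying (A2).
\end{itemize}
\end{corollary}

Up to the borderline case of equality, a policy guarantees the green transition exactly when it keeps the profit gap above the adoption cost at every green share below one. This extends the recommendation of \citet{RW} to keep transition risk high to large industries and nonlinear policies.

In particular, suppose that firms are randomly matched to play their game, in which $\Pi^{kj}$ is the profit of technology $k$ against $j$. Then
\[
D(X)=(\Pi^{GB}-\Pi^{BB})(1-X)+(\Pi^{GG}-\Pi^{BG})X.
\]
Their Scenario 8 is the case $D(0)>C^G$ and $D(1)<-C^B$, in which pressure on brown firms eases strongly as the industry turns green. It is the natural case for overshooting. By Corollary \ref{C:policy}, its long-run outcome is a permanent division into green and brown firms, at every intensity of choice.

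\section{Dynamics of the model with many technologies and linear profits}\label{S:many}

The proof of Theorem \ref{T:two} uses the fact that firms of one type remain ordered on a line. With more technologies, we replace this order by Theorems \ref{T:log} and \ref{T:avg}.

\begin{theorem}\label{T:many}
Assume (A1), (A2), and (A3), with any $m\geq2$. If $\Pi(\theta,X)=b_\theta+H_\theta^\top AX$ for a symmetric matrix $A$, the industry settles, and almost every firm converges to its limit exponentially fast.
\end{theorem}

No sign condition is imposed on $A$. The theorem covers competing technologies with linear increasing returns, in the spirit of \citet{Arthur}, technologies that compete for scarce inputs with affine prices, and any mixture of the two. It includes congestion games with affine costs, the standard setting for chaos in the absence of adjustment costs.

\section{The role of the assumptions}\label{S:sharp}

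Neither adjustment costs nor dispersion suffices alone.

\begin{proposition}\label{P:both}
Let all firms have the same type, with $D(X)=1-2X$ and $C^G=C^B$. For all large $\beta$, the green share follows a cycle of period two in each of these cases:
\begin{itemize}
\item[(1)] $0<C^G<1$, and all firms start from the same suitable state;
\item[(2)] $C^G=0$, and $u_0$ is uniform on a suitable interval of length two.
\end{itemize}
\end{proposition}

Next, consider two sectors of equal size, one of which gains by imitating the other, while the second gains by differing from the first. Let $X^1$ and $X^2$ be the sector means of $2\eta-1$, and let the profit gaps be
\begin{equation}\label{example}
D^1=\tfrac12X^1+X^2,\qquad D^2=\tfrac12X^2-X^1.
\end{equation}

\begin{proposition}\label{P:sharp}
In game \eqref{example}, let $\beta>0$ be common to all firms, and let the costs be at most $1/20$ and satisfy (A1). If $L$ is large enough and $u_0/\beta\in[-L-1,-L]$ for all firms, then $X_t$ does not converge and
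\[
\liminf_{T\to\infty}\frac1{\log T}\sum_{t<T}\|X_{t+1}-X_t\|>0.
\]
\end{proposition}

These conditions are compatible with (A2) and (A3). Since $\|X_{t+1}-X_t\|$ is at most a constant times $\int\sigma_t\,d\mu$, both bounds in Theorem \ref{T:log} have the optimal order. The example also shows that the potential cannot be dropped from Theorem \ref{T:two}, nor the symmetry of $A$ from Theorem \ref{T:many}.

\section{Conclusions}\label{S:conc}

In a continuum of firms with dispersed propensities, the periodic and statistically stationary fluctuations of the exponential replicator dynamics do not survive adjustment costs. Arbitrarily small costs limit switching to $O(\log T)$ in every bounded environment. They also yield convergence in potential games with two technologies and, under (A3), in linear potential games with any number of technologies. In these settings, the long-run effects of a policy can be judged from its steady states.

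The results have limits. Our constants grow as the costs or the dispersion vanish, so irregular transients may be long. The proofs use that a single firm cannot affect profits, and they do not address a duopoly. They also do not cover mutation, memory loss, or switching costs that depend on both the old and the new technology. Finally, for three or more technologies, we do not know whether Theorem \ref{T:many} extends to nonlinear potentials or holds without (A3).

\appendix

\section{General properties of model \eqref{model}}\label{AppA}

By compactness and (A1), the minimum $\underline c$ of $c_j+c_k$ over all types and all $j\neq k$ is positive. Put
\[
q(x)=\sum_{j\neq k}x_jx_k=1-\sum_jx_j^2,\qquad \gamma=\frac{\underline c}{2}\min_\theta\beta e^{-4\beta\max_jc_j}\in(0,1).
\]
Thus $q$ measures how undecided a firm is. The letter $K$ denotes positive constants that may change from line to line and do not depend on the firm or the date. In the two lemmas below they depend only on $m$, $M$, and the ranges of $\beta$ and $c$.

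Fix a type and a profit vector $\pi$, and let $x'$ be the successor of $x$. We call $v\in\R^m$ a vector of \emph{scores} for $x$ if $x_j\propto e^{v_j}$. Set $\kappa_j=e^{\beta c_j}-1$ and define probability vectors $y$ and $z$ by
\[
y_j\propto x_je^{\beta(\pi_j-c_j)},\qquad z_j\propto\frac{x_j}{1+\kappa_jy_j}.
\]
Let $F:\R^{m-1}\to\R^{m-1}$ be the map $x\mapsto x'$ written in log-odds.

\begin{lemma}\label{L:step}
One step of model \eqref{model} has the following properties.
\begin{itemize}
\item[(P1)] Scores for $x'$ are given by $v_j'=v_j+\beta(\pi_j-c_j)+\log(1+\kappa_jz_j)$.
\item[(P2)] We have $z_j\leq Kx_j$, $x'_j\leq Kx_j$, and $\|x'-x\|\leq2\sigma\leq Kq(x)$.
\item[(P3)] The map $F$ is a diffeomorphism, $\|F(u)-u\|\leq K$, and $\det DF(u)\geq1+\gamma q(x)$.
\item[(P4)] For $m=2$ and $u>\tilde u$, we have $F(u)-F(\tilde u)\geq u-\tilde u+2\gamma(\eta-\tilde\eta)$. Moreover,
\begin{align*}
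2\gamma\eta&\leq(F(u)-u)-\beta(d-C^G)\leq K\eta,\\
2\gamma(1-\eta)&\leq\beta(d+C^B)-(F(u)-u)\leq K(1-\eta).
\end{align*}
\end{itemize}
\end{lemma}

Along a trajectory, let $v_0=(u_0,0)$ and update $v_t$ by (P1). Write $q_t=q(x_t)$ and $Q_t=\sum_{s<t}q_s$. The \emph{leader} $k_t$ is the smallest index that maximizes $x_{t,j}$. Put $\xi_t=e_{k_t}$ and $a_t=\frac1t\sum_{s<t}\xi_s$, so that
\begin{equation}\label{astep}
a_{t+1}-a_t=\frac{\xi_t-a_t}{t+1}.
\end{equation}
For $p\in\R^m$ and a probability vector $a$, define, with $C=\diag(c)$,
\[
w(p,a)=p-c+Ca,\qquad\Gamma(p,a)=\sum_ja_j\Big(\max_lw_l(p,a)-w_j(p,a)\Big)\geq0.
\]
The function $\Gamma$ is Lipschitz on bounded sets. Note that $\Gamma(p,e_k)=0$ if and only if $p_k\geq p_j-c_j$ for all $j\neq k$.

\begin{lemma}\label{L:leader}
The following properties hold.
\begin{itemize}
\item[(P5)] We have $\|x_t-\xi_t\|\leq2q_t$ and $1_{\{k_{t+1}\neq k_t\}}\leq Kq_t$.
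\item[(P6)] For $t\geq1$ and any $p$, let $\varepsilon_t(p)=\|\bar\pi_t-p\|+K(\|u_0\|+Q_t)/t$. Then
\[
\left\|\frac{v_t}{\beta t}-w(p,a_t)\right\|\leq\varepsilon_t(p),\qquad w_{k_t}(p,a_t)\geq\max_jw_j(p,a_t)-\varepsilon_t(p).
\]
In particular, $\langle w(p,a_t),\xi_t-a_t\rangle\geq\Gamma(p,a_t)-\varepsilon_t(p)$.
\item[(P7)] For $0<\delta<1/m$, the set
\[
Z(p,\delta)=\{a:\ \Gamma(p',a)\leq\delta^2\text{ for some }p'\text{ with }\|p'-p\|\leq\delta\}
\]
is a union of at most $2^m$ sets of diameter at most $K\delta$. Consequently, $\Gamma(p,\cdot)$ has finitely many zeros, and a finite sequence in $Z(p,\delta)$ with steps of length at most $\delta$ has its endpoints within $K\delta$ of each other.
\end{itemize}
\end{lemma}

\section{Technical results and proofs}\label{AppB}

\begin{proof}[Proof of Lemma \ref{L:step}]
Let $\zeta_j=1/(1+\kappa_jy_j)$, $R=\sum_kx_k\zeta_k$, and $\rho=e^{-\beta\max_jc_j}$. Then $\zeta_j,R\in[\rho,1]$ and $z_j=x_j\zeta_j/R$, so $\rho x_j\leq z_j\leq x_j/\rho$. Protocol \eqref{protocol} reads $P_{kj}=\zeta_ky_j(1+\kappa_k1_{\{j=k\}})$. Hence
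\[
x'_j=\sum_kRz_ky_j(1+\kappa_k1_{\{j=k\}})=Ry_j(1+\kappa_jz_j).
\]
This proves (P1). Bounded profits give $y_j\leq Kx_j$, and therefore $x'_j\leq Kx_j$ and $\sigma=\sum_{j\neq k}x_k\zeta_ky_j\leq Kq(x)$. Since $x'$ is obtained from $x$ by moving a mass $\sigma$, we have $\|x'-x\|\leq2\sigma$. This proves (P2).

For (P3), let $\one$ be the vector of ones. The map $v\mapsto v'$ commutes with adding multiples of $\one$ and induces $F$ on the quotient. The two maps thus have the same Jacobian determinant. The Jacobian of $\log y$ with respect to $v$ is $I-\one y^\top$. Moreover, $z_j\propto e^{-\beta(\pi_j-c_j)}y_j/(1+\kappa_jy_j)$, and the elasticity of $y_j/(1+\kappa_jy_j)$ with respect to $y_j$ is $\zeta_j$. By the chain rule, the Jacobian of $v\mapsto v'$ is $I+N$, where
\[
N=\diag(\alpha)(I-\one z^\top)\diag(\zeta)(I-\one y^\top),\qquad\alpha_j=\frac{\kappa_jz_j}{1+\kappa_jz_j}.
\]
We claim that all principal minors of $N$ are nonnegative. By the Cauchy--Binet formula, for an index set $S$,
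\begin{equation}\label{CB}
\det N_{S,S}=\sum_{|U|=|S|}\ \prod_{j\in S}\alpha_j\prod_{k\in U}\zeta_k\ \det(I-\one z^\top)_{S,U}\ \det(I-\one y^\top)_{U,S}.
\end{equation}
There are three cases for the minor $\det(I-\one z^\top)_{S,U}$.
\begin{itemize}
\item If $U=S$, it equals $1-\sum_{j\in S}z_j\geq0$.
\item If $S\setminus U=\{j\}$ and $U\setminus S=\{k\}$, subtract row $j$ from the other rows. These become unit vectors, and the minor equals $\pm z_k$, with a sign that depends only on $S$ and $U$.
\item If $|S\setminus U|\geq2$, two rows coincide and the minor vanishes.
\end{itemize}
The same holds with $y$ in place of $z$. Since $\diag(y)(I-\one y^\top)$ is symmetric, the $(U,S)$ and $(S,U)$ minors of $I-\one y^\top$ have the same sign. Every term in \eqref{CB} is therefore nonnegative, and the claim follows.

Expanding in principal minors gives $\det(I+N)\geq1+\operatorname{tr}N$. Using $\alpha_j\geq\rho\kappa_jz_j\geq\rho\beta c_jz_j$, we find
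\[
N_{jj}=\alpha_j\Big[\zeta_j(1-z_j)(1-y_j)+y_j\sum_{k\neq j}\zeta_kz_k\Big]\geq\rho\alpha_j(1-z_j)\geq\rho^2\beta c_jz_j(1-z_j).
\]
Hence
\[
\operatorname{tr}N\geq\rho^2\beta\sum_{j<k}(c_j+c_k)z_jz_k\geq\rho^4\beta\,\underline c\sum_{j<k}x_jx_k\geq\gamma q(x).
\]
By (P1), $F(u)-u$ is bounded, so $F$ is proper. Hadamard's theorem states that a proper $C^1$ map of a Euclidean space into itself with nowhere vanishing Jacobian determinant is a diffeomorphism (\cite{Gordon}). This proves (P3).

For $m=2$, (P3) reads $F'(u)\geq1+2\gamma\,d\eta/du$, and integration gives the first inequality of (P4). By (P1), $F(u)-u$ is a Lipschitz function of $z_G$ that equals $\beta(d-C^G)$ at $z_G=0$ and $\beta(d+C^B)$ at $z_G=1$. Together with $z_G\leq K\eta$ and $z_B\leq K(1-\eta)$, this gives the two upper bounds and the limits of $F(u)-u$ at $\pm\infty$. The lower bounds follow from the first inequality on letting $\tilde u\to-\infty$ or $u\to+\infty$.
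\end{proof}

\begin{proof}[Proof of Lemma \ref{L:leader}]
Since $\sum_jx_{t,j}^2\leq x_{t,k_t}$, we have $\|x_t-\xi_t\|=2(1-x_{t,k_t})\leq2q_t$. If $j=k_{t+1}\neq k_t$, then $1/m\leq x_{t+1,j}\leq Kx_{t,j}\leq Kq_t$. This proves (P5).

By (P2), $\|z_t-\xi_t\|=2\sum_{j\neq k_t}z_{t,j}\leq Kq_t$. The vector $(\log(1+\kappa_jz_j))_j$ is Lipschitz in $z$ and equals $\beta C\xi_t$ at $z=\xi_t$. Hence $\|v_{t+1}-v_t-\beta(\pi_t-c+C\xi_t)\|\leq Kq_t$. Summation gives the first bound of (P6). The others follow because $k_t$ maximizes $v_{t,j}$.

For (P7), classify the points of $Z(p,\delta)$ by the set $S=\{j:a_j\geq\delta\}$. If $\Gamma(p',a)\leq\delta^2$, then $w_j(p',a)$ is within $\delta$ of the maximum for every $j\in S$. So the difference $h$ of two points in the same class satisfies
\[
|c_jh_j-c_kh_k|\leq4\delta\quad(j,k\in S),\qquad|h_j|\leq\delta\quad(j\notin S).
\]
As $\sum_jh_j=0$, there are $j$ and $k$ with $h_j\geq\|h\|/(2m)$ and $h_k\leq-\|h\|/(2m)$. If $\|h\|>2m\delta$, both indices lie in $S$, and then $\underline c\,\|h\|/(2m)\leq4\delta$. Each class thus has diameter at most $K\delta$. Letting $\delta\to0$ shows that $\Gamma(p,\cdot)$ has at most $2^m$ zeros. For the last claim, go from the first term of the sequence to the last term in the same class, take one step, and repeat. No class is used twice, so the total distance is at most $2^m(K+1)\delta$.
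\end{proof}

\begin{proof}[Proof of Theorem \ref{T:log}]
Fix a type and its realized profit sequence. However this sequence was generated, it is the same for all firms of that type. Their log-odds are therefore $u_T=F_{T-1}\circ\dots\circ F_0(u_0)$, with maps $F_t$ that do not depend on $u_0$. By (P3), this composition is a diffeomorphism, $\|u_T\|\leq\|u_0\|+KT$, and its Jacobian determinant satisfies
\[
J_T(u_0)\geq\prod_{t<T}(1+\gamma q_t)\geq e^{\gamma Q_T/2}.
\]
A change of variables gives
\[
(2T)^{m-1}=\int_{\R^{m-1}}e^{-\|u\|/T}du=\int_{\R^{m-1}}e^{-\|u_T\|/T}J_T(u_0)\,du_0.
\]
Since $\|u_T\|/T\leq\|u_0\|+K$, we obtain, uniformly in the type,
\begin{equation}\label{moment}
\int_{\R^{m-1}}\exp\left(\tfrac\gamma2Q_T-\|u_0\|\right)du_0\leq KT^{m-1}.
\end{equation}
Thus $\exp(\frac\gamma2Q_T-\|u_0\|)/f(u_0\,|\,\theta)$ has $\mu$-integral at most $KT^{m-1}$. By Jensen's inequality,
\[
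\frac\gamma2\int Q_T\,d\mu\leq(m-1)\log T+\log K+\int\left(\|u_0\|+\log^+f\right)d\mu.
\]
In view of (A2), this yields
\begin{equation}\label{Qmean}
\int Q_T\,d\mu\leq K\log T\qquad(T\geq2).
\end{equation}
The theorem now follows from (P2) and the boundedness of $H_\theta$.

We record a further consequence of \eqref{moment}. By Markov's inequality, the set on which $\frac\gamma2Q_T>m\log T$ has measure at most $K/T$ with respect to $e^{-\|u_0\|}du_0$. Apply the Borel--Cantelli lemma along $T=2^i$, and use (A2) and the monotonicity of $Q_T$. This gives
\begin{equation}\label{Qae}
Q_T=O(\log T)\quad\text{for almost every firm,}
\end{equation}
with a constant that may depend on the firm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:avg}]
Take a firm that satisfies \eqref{Qae} and $\bar\pi_t\to p$, so that $\varepsilon_t(p)\to0$. The function $\psi(a)=\langle p-c,a\rangle+\frac12\langle a,Ca\rangle$ is convex with gradient $w(p,a)$. By \eqref{astep} and (P6),
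\begin{equation}\label{lyap}
\psi(a_{t+1})-\psi(a_t)\geq\frac{\Gamma(p,a_t)-\varepsilon_t(p)}{t+1}.
\end{equation}
Let $Z_0$ be the zero set of $\Gamma(p,\cdot)$, which is finite by (P7).

First, $\psi(a_t)$ converges. Otherwise, choose a nondegenerate closed interval that lies strictly between its lower and upper limits and does not meet $\psi(Z_0)$. On the preimage of this interval, $\Gamma(p,\cdot)$ has a positive lower bound. By \eqref{lyap}, $\psi(a_t)$ increases at all late dates at which it lies in the interval. Its increments tend to zero, so it cannot cross the interval downward infinitely often, a contradiction.

Next, fix $h>0$ and sum \eqref{lyap} over $T\leq t<(1+h)T$. On this range $\Gamma(p,a_t)\geq\Gamma(p,a_T)-Kh$. The left-hand sum tends to zero and $\sum1/(t+1)\to\log(1+h)$, so $\limsup_T\Gamma(p,a_T)\leq Kh$. Hence $\Gamma(p,a_t)\to0$. Since $Z_0$ is finite and the steps of $a_t$ vanish, $a_t$ converges to some $a^*\in Z_0$.

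We now show that $a^*$ is a vertex. By (P5) and \eqref{Qae}, the leader changes at most $K'\log T$ times up to date $T\geq2$, for some $K'$. Choose $\lambda>1$ with $K'\log\lambda<1$ and let $T_i=\lceil\lambda^i\rceil$. The leader must then be constant on $[T_i,T_{i+1}]$ for infinitely many $i$. For infinitely many of these, it is the same technology $k$, and
\[
T_{i+1}a_{T_{i+1}}=T_ia_{T_i}+(T_{i+1}-T_i)e_k.
\]
Dividing by $T_i$ and passing to the limit gives $a^*=e_k$.

The equality $\Gamma(p,e_k)=0$ gives the stated inequalities, and $\frac1T\sum_{t<T}\|x_t-e_k\|\leq\|a_T-e_k\|+2Q_T/T\to0$. Finally, (P6) gives
\[
\frac1t\log\frac{x_{t,j}}{x_{t,k}}\to\beta(p_j-c_j-p_k)\qquad(j\neq k).
\]
If these limits are negative, the convergence is exponential, and $\sum_t\sigma_t<\infty$ by (P2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:stat}]
Let $\nu$ be the limit distribution. For each type, $\bar\pi_t\to\int\Pi(\theta,X)\,d\nu(X)$. Theorem \ref{T:avg} assigns a technology $k$ to almost every firm. With $X^*=\int H_\theta e_k\,d\mu$, bounded convergence gives $\frac1T\sum_{t<T}\|X_t-X^*\|\to0$. Hence $\nu$ is the point mass at $X^*$ and $p=\Pi(\theta,X^*)$, so the inequalities in \eqref{settle} hold. Under (A3) they are strict for almost every firm, and the last part of Theorem \ref{T:avg} applies.
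\end{proof}

\begin{proof}[Proof of Theorem \ref{T:two}]
\emph{Step 1: the mass of undecided firms vanishes.} Take two firms of the same type with $u_0>\tilde u_0$, and let $\Delta_t=u_t-\tilde u_t$. By (P4),
\begin{equation}\label{gap}
\Delta_{t+1}\geq\Delta_t+2\gamma(\eta_t-\tilde\eta_t),
\end{equation}
so $\Delta_t$ increases. Fix $R>0$. Whenever both firms lie in $[-R,R]$, we have $\Delta_0\leq\Delta_t\leq2R$, and the gap grows by at least a positive amount that does not depend on $t$. This can happen only finitely often. Now draw $u_0$ and $\tilde u_0$ independently from $f(\cdot\,|\,\theta)$. They differ almost surely, so $\mu(|u_t|\leq R\mid\theta)^2\to0$. Integrating over types,
\begin{equation}\label{decided}
\mu\{|u_t|\leq R\}\to0\quad\text{for every }R.
\end{equation}
It follows that $\int q_t\,d\mu\to0$ and, by (P2), that $X_{t+1}-X_t\to0$.

\emph{Step 2: the aggregates converge.} Write $D=\Pi_G-\Pi_B$ and $\epsilon=\underline c/8$, and define the bounded sequence
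\[
V_t=\Phi(X_t)+\int\left(b_{\theta,G}-b_{\theta,B}-\tfrac12(C^G-C^B)\right)\eta_t\,d\mu.
\]
Suppose that $X_t$ does not converge. For all small $\delta>0$, the dates $t_0=0$ and $t_{i+1}=\min\{t>t_i:\|X_t-X_{t_i}\|\geq\delta\}$ are then finite. By uniform continuity, take $\delta$ so small that every $D(\theta,\cdot)$ varies by at most $\epsilon$ on the closed ball $\mathcal B_i$ of radius $2\delta$ around $X_{t_i}$. By Step 1, $X_t\in\mathcal B_i$ throughout $[t_i,t_{i+1}]$ for large $i$. The mean value theorem and \eqref{potential} give a point $\tilde X_i\in\mathcal B_i$ such that
\begin{equation}\label{Vinc}
V_{t_{i+1}}-V_{t_i}=\int\left[D(\theta,\tilde X_i)-\tfrac12(C^G-C^B)\right](\eta_{t_{i+1}}-\eta_{t_i})\,d\mu.
\end{equation}

Let $R$ be so large that $Ke^{-R}\leq\beta\epsilon$ for all types, with $K$ from (P4). Consider a firm with $u_{t_i}<-R$ and $u_{t_{i+1}}>R$. At some date $t\in[t_i,t_{i+1})$ it has $u_t<-R$ and $u_{t+1}>u_t$. By (P4), $d_t\geq C^G-\epsilon$. Hence $D(\theta,\tilde X_i)\geq C^G-2\epsilon$, and the bracket in \eqref{Vinc} is at least $\underline c/2-2\epsilon=2\epsilon$. Symmetrically, the bracket is at most $-2\epsilon$ for a firm that passes from above $R$ to below $-R$. A firm that lies on the same side of $[-R,R]$ at both dates has $|\eta_{t_{i+1}}-\eta_{t_i}|\leq e^{-R}$. The remaining firms have vanishing mass by \eqref{decided}. Therefore, with $K$ independent of $R$,
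\[
V_{t_{i+1}}-V_{t_i}\geq2\epsilon\int|\eta_{t_{i+1}}-\eta_{t_i}|\,d\mu-Ke^{-R}-o(1).
\]
The integral is at least $\delta/K$ because $\|X_{t_{i+1}}-X_{t_i}\|\geq\delta$. For large $R$ we obtain $V_{t_i}\to\infty$, a contradiction. So $X_t\to X^*$.

\emph{Step 3: individual firms converge.} For each type, $\pi_t\to\Pi(\theta,X^*)$. Theorem \ref{T:avg} gives almost every firm a technology $k$ that satisfies the inequality in \eqref{settle}. If the inequality is strict, it also gives the rest of \eqref{settle}. By symmetry, it remains to treat $k=G$ with $d_t\to-C^B$.

For any $R$, (P4) shows that at all late dates $F_t(u)<u$ on $(-\infty,R]$. A firm that lies in this half-line at a late date thus stays there, which is incompatible with $k=G$. Hence $u_t\to+\infty$.

For the given type, consider the set of initial values whose trajectories tend to $+\infty$. Its minimum, if it has one, has probability zero by (A2). We may therefore assume that the set contains some $\tilde u_0<u_0$. From \eqref{gap} and the identity $\eta_t-\tilde\eta_t=\tilde\eta_t(1-\eta_t)(e^{\Delta_t}-1)$, we get, once $\tilde\eta_t\geq1/2$,
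\[
\gamma(1-\eta_t)\leq\frac{\Delta_{t+1}-\Delta_t}{e^{\Delta_t}-1}\leq\frac{K}{1-e^{-\Delta_0}}\int_{\Delta_t}^{\Delta_{t+1}}e^{-s}\,ds.
\]
The second inequality uses that $\Delta_{t+1}-\Delta_t$ is bounded, by (P3). Thus $\sum_t(1-\eta_t)<\infty$, and $\sum_t\sigma_t<\infty$ by (P2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:policy}]
Part (1) follows from Theorem \ref{T:two}, and (2) follows from (1).

For (3), choose $\hat X$ and $\epsilon>0$ such that $D\leq C^G-\epsilon$ on $[\hat X-2\epsilon,\hat X+2\epsilon]\subset(0,1)$. By (P4), there is an $R$ with $e^{-R}\leq\epsilon/2$ such that $F(u)\leq u$ whenever $u\leq-R$ and $d\leq C^G-\epsilon$. Let $u_0$ be uniform on $[-R-\Lambda,-R]$ and put $N_t=\mu\{u_t>-R\}$. Since $F'\geq1$, the density of $u_t$ never exceeds $1/\Lambda$. For large $\Lambda$, it follows that
\[
|X_t-N_t|\leq e^{-R}+2R/\Lambda\leq\epsilon,\qquad N_{t+1}\leq N_t+K/\Lambda\leq N_t+\epsilon.
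\]
If $N_t\in[\hat X-\epsilon,\hat X]$, then $D(X_t)\leq C^G-\epsilon$, so $N_{t+1}\leq N_t$. As $N_0=0$, induction gives $N_t\leq\hat X$ for all $t$. Hence $X^*\leq\hat X+\epsilon<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:many}]
Let $Y_t=\int H_\theta a_t\,d\mu$ and $p_t=\Pi(\theta,Y_t)$. Abbreviate $w_t=w(p_t,a_t)$, $\Gamma_t=\Gamma(p_t,a_t)$, and $\varepsilon_t=\varepsilon_t(p_t)$. By (P5) and \eqref{Qmean}, $Y_t$ is within $K\log t/t$ of $\frac1t\sum_{s<t}X_s$ for $t\geq2$. Since $\Pi$ is affine in $X$, we have $\|\bar\pi_t-p_t\|\leq K\log t/t$. Hence $\int\varepsilon_t\,d\mu\leq K\log t/t$ and, by \eqref{Qae}, $\varepsilon_t\to0$ for almost every firm. We show that $Y_t$ converges.

\emph{Step 1: $\Gamma_t\to0$ for almost every firm.} Consider the bounded sequence
\[
\Psi_t=\tfrac12\langle Y_t,AY_t\rangle+\int\left(\langle b_\theta-c,a_t\rangle+\tfrac12\langle a_t,Ca_t\rangle\right)d\mu.
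\]
The symmetry of $A$, \eqref{astep}, and (P6) give
\[
\Psi_{t+1}-\Psi_t\geq\frac1{t+1}\int\langle w_t,\xi_t-a_t\rangle\,d\mu-\frac K{t^2}\geq\frac1{t+1}\int\Gamma_t\,d\mu-\frac{K\log t}{t^2}.
\]
Thus $\sum_t\Gamma_t/(t+1)<\infty$ for almost every firm. Moreover, $|\Gamma_{t+1}-\Gamma_t|\leq K/t$. If $\Gamma_T\geq2\epsilon$, then $\Gamma_t\geq\epsilon$ on $[T,(1+\epsilon/K)T]$, and these dates contribute at least a fixed positive amount to the series. This cannot happen for arbitrarily large $T$.

\emph{Step 2: $\liminf_t\int\|a_t-\xi_t\|\,d\mu=0$.} Fix $\epsilon>0$. For $\lambda\in(1,2)$, let $T_i=\lceil\lambda^i\rceil$, and let $E_i$ be the set of firms whose leader is not constant on $[T_i,T_{i+1}]$. By (P5) and \eqref{Qmean}, $\sum_{l<i}\mu(E_l)\leq K\log T_i$, with $K$ independent of $\lambda$. Choose $\lambda$ with $K\log\lambda<\epsilon$. Then $\mu(E_i)\leq\epsilon$ along an infinite sequence of indices $i$. Passing to a subsequence, the bounded averages
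\[
\hat Y_i=\frac{T_{i+1}Y_{T_{i+1}}-T_iY_{T_i}}{T_{i+1}-T_i}
\]
converge to some $\hat Y$.

Take a firm for which $\Gamma_t\to0$, $\varepsilon_t\to0$, and none of the equalities in (A3) holds at $\hat Y$. Almost every firm qualifies. We claim that $(1-1_{E_i})\|a_{T_i}-\xi_{T_i}\|\to0$ along our subsequence. If not, there are $j\neq k$, $h>0$, and a further subsequence along which $k$ leads throughout $[s,t]=[T_i,T_{i+1}]$ and $a_{s,j}\geq h$. Then $a_{t,j}=(s/t)a_{s,j}\geq h/2$ for large $i$. At both dates, coordinate $j$ of $w$ is within $2\Gamma/h$ of the maximum, and coordinate $k$ is within $\varepsilon$ of it by (P6). Hence $w_{s,j}-w_{s,k}\to0$ and $w_{t,j}-w_{t,k}\to0$. Since $w$ and $\Pi$ are affine,
\[
\frac{tw_t-sw_s}{t-s}=w\left(\Pi(\theta,\hat Y_i),e_k\right).
\]
Subtract coordinate $k$ from coordinate $j$ and use $t/s\to\lambda>1$. This gives $\Pi_j(\theta,\hat Y)-c_j-\Pi_k(\theta,\hat Y)=0$, a contradiction.

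By bounded convergence, $\int\|a_{T_i}-\xi_{T_i}\|\,d\mu\leq2\epsilon+o(1)$ along the subsequence. As $\epsilon$ was arbitrary, Step 2 follows.

\emph{Step 3: $Y_t$ converges.} By Step 2, there are dates $s_i\to\infty$ such that $\|a_{s_i}-\xi_{s_i}\|\to0$ for almost every firm and $Y_{s_i}$ converges to some $X^*$. Put
\[
p^*=\Pi(\theta,X^*),\qquad g=\min_{j\neq k}|p^*_k-p^*_j+c_j|.
\]
By (A3), $g>0$ almost everywhere. Let $L>0$ be a common Lipschitz constant of the functions $\Pi(\theta,\cdot)$.

Suppose that $Y_t$ does not converge to $X^*$. For every small $\delta>0$ and all large $i$, there is then a first date $\tau_i>s_i$ with $\|Y_{\tau_i}-X^*\|>\delta/(2L)$. The steps of $Y_t$ vanish, so $\|p_t-p^*\|\leq\delta$ throughout $[s_i,\tau_i]$ for large $i$. We distinguish two groups of firms, disregarding null sets.

Take a firm with $g>2\delta$, and let $k=k_{s_i}$. By (P6) and the choice of $s_i$, we have $p^*_k-p^*_j+c_j\geq-o(1)$ for all $j\neq k$. For large $i$, the definition of $g$ then forces $p^*_k-p^*_j+c_j>2\delta$. If $k$ has led throughout $[s_i,t)$, where $t\leq\tau_i$, then $\|a_t-e_k\|\leq\|a_{s_i}-e_k\|$. Hence (P6) gives
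\[
\frac{v_{t,k}-v_{t,j}}{\beta t}\geq2\delta-\delta-K\|a_{s_i}-e_k\|-\sup_{s\geq s_i}\varepsilon_s>0
\]
for large $i$. By induction, $k$ leads throughout $[s_i,\tau_i]$. Therefore $\|a_{\tau_i}-a_{s_i}\|\to0$.

Now take a firm with $g\leq2\delta$. For large $i$, Step 1 gives $a_t\in Z(p^*,\delta)$ throughout $[s_i,\tau_i]$, and the steps of $a_t$ are shorter than $\delta$. By (P7), $\|a_{\tau_i}-a_{s_i}\|\leq K\delta$.

Combining the two groups with the reverse Fatou lemma, we obtain
\[
\frac\delta{2L}\leq\limsup_i\|Y_{\tau_i}-Y_{s_i}\|\leq K\delta\,\mu\{g\leq2\delta\},
\]
where $K$ does not depend on $\delta$. This is false for small $\delta$. Hence $Y_t\to X^*$.

It follows that $\bar\pi_t\to p^*$ for every type. By Theorem \ref{T:avg} and (A3), almost every firm converges exponentially fast and satisfies \eqref{settle}. Then $X_t$ converges, and its limit equals the limit $X^*$ of its time averages.
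\end{proof}

\begin{proof}[Proof of Proposition \ref{P:both}]
In case (1), all firms share one value $s$ of the log-odds, and $d=-\chi(s)$ with $\chi(s)=\tanh(s/2)$. In case (2), $F(u)=u+\beta d$. The log-odds therefore remain uniform on an interval $[s-1,s+1]$, and $d=-\chi(s)$ with $\chi(s)=\frac12\int_{-1}^1\tanh((s+r)/2)\,dr$.

In both cases, $s$ evolves by a continuous map $S$, which is odd by the symmetry between the technologies. It satisfies $|S(s)-s+\beta\chi(s)|\leq\beta C^G$, by (P4) in case (1). Choose $s_1>0$ with $\chi(s_1)>C^G$. For large $\beta$ we have $S(s_1)<-s_1$, whereas $S(s)>-s$ for large $s$. Hence $S(s^*)=-s^*$ for some $s^*>0$. Starting from $s^*$, the green share alternates between $(1\pm\chi(s^*))/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
Put $r_t=u_t/\beta$. By (P4),
\begin{equation}\label{drift}
|r_{t+1}-r_t-d_t|\leq\tfrac1{20}.
\end{equation}
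Within a sector, the values of $r_t$ therefore lie in an interval of length $1+t/10$.

Let $\phi(r)=\frac2\beta\log(2\cosh(\beta r/2))$. This function is convex, $\phi'(r)=2\eta-1$, and $|r|\leq\phi(r)\leq|r|+\frac2\beta\log2$. Let $W_t$ be the sum of the two sector means of $\phi(r_t)$. Convexity and \eqref{drift} give
\begin{equation}\label{Winc}
W_{t+1}-W_t\geq X_t^1D_t^1+X_t^2D_t^2-\tfrac1{10}=\tfrac12\left((X_t^1)^2+(X_t^2)^2\right)-\tfrac1{10}.
\end{equation}
Define $R$ by $\tanh(\beta R/2)=0.9$, and take $L\geq1+R+\frac2\beta\log2$. Then $W_0\geq2L$. Suppose that $W_t\geq2(L+t/10)$. Some firm then has $|r_t|\geq1+R+t/10$, so all firms in its sector have $|r_t|\geq R$ with the same sign. Hence
\begin{equation}\label{extreme}
\max\{|X_t^1|,|X_t^2|\}\geq0.9,
\end{equation}
and \eqref{Winc} gives $W_{t+1}\geq W_t+0.2$. By induction, \eqref{extreme} holds at all dates.

Let $T$ be large, so that $T/4\geq R$ and, by \eqref{drift}, $|r_t|\leq2t$ for all firms and all $t\geq T$. The map \eqref{example} commutes with quarter turns of the plane, and \eqref{drift} is unchanged when the technologies are relabeled. We may thus assume that $X_T^1\geq0.9$.

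Suppose that $X_t^1\geq0.8$ throughout $[T,100T]$. Then $D^2\leq-0.3$, so in sector 2 the value of $r_t$ falls by at least $1/4$ per period. From date $10T$ on, it is at most $-T/4$. Hence $X_t^2\leq-0.9$ and $D^1\leq-0.4$ on $[10T,100T]$. In sector 1 this gives $r_{100T}\leq20T-0.35\cdot90T<0$, so $X^1_{100T}<0$, a contradiction.

Thus $X_t$ moves by at least $0.1$ in every late window $[T,100T]$. It does not converge, and the lower limit in the statement is at least $1/(10\log100)$.
\end{proof}

\end{document}
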